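\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\QQ{\mathbb Q}\def\RR{\mathbb R}
\def\cG{\mathcal G}\def\cA{\mathcal A}\def\cB{\mathcal B}
\def\eps{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Mean-variance portfolio selection under drift uncertainty: a variational formula and a complexity dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
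We study continuous-time mean-variance selection with constant volatility, a bounded hidden drift independent of the noise, and portfolios in a closed convex cone. The efficient frontier is determined by $H=\log(1+\mathrm{SR}^2)$, where $\mathrm{SR}$ is the best Sharpe ratio over the horizon $T$. First, for $N$ equally likely drift scenarios bounded by one, we show that $H$ is within $\sqrt{2T\log N}+\log N$ of the infimum of an explicit cost over martingales of beliefs. Then we prove that, for finite-state drifts, completeness of the market decides whether $H$ can be computed efficiently. Without constraints, $H$ and the optimal feedback coefficient can be approximated in randomized time polynomial in the size of the model, the horizon, the bounds on drifts and jump rates, and the inverse accuracy. For every other nonzero cone and every $\eps>0$, approximating $H$ within $T^{1-\eps}$ is PSPACE-hard, on instances with $0\le H\le T$. This holds already for one stock that cannot be sold short and whose drift is a function of a hidden Markov chain.
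\end{abstract}

\section{Introduction}
The portfolio problem of Markowitz \cite{M} was solved in dynamic form by Li and Ng \cite{LN} and Zhou and Li \cite{ZL}. With deterministic coefficients, forbidding short sales adds only a projection onto a cone, as shown by Li, Zhou and Lim \cite{LZL}. With random coefficients, the cone-constrained problem is described by backward stochastic equations of Riccati type; see Hu and Zhou \cite{HZ}, Czichowsky and Schweizer \cite{CS}, and Hu, Shi and Xu \cite{HSX}. A neural network solver for such equations is proposed in \cite{HSZ}. For an investor who observes only prices, Xiong and Zhou \cite{XZ} separated filtering from optimization. De Franco, Nicolle and Pham \cite{DNP} treated general priors on a constant drift, and Zhu and Shi \cite{ZS} treated a model without short sales. The solutions depend on the filter, whose dimension grows with the number of hidden states.

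Xiong, Xu and Zheng \cite{XXZ} considered one stock whose unknown drift takes two values. They proved that this market is complete, built a particle scheme from the Clark--Ocone formula, and obtained its rate of convergence. They also remarked that their analysis extends to several stocks and finitely many states. Their error bound concerns a fixed model on a unit horizon, which leaves two questions. Is there a scheme that stays efficient as the number of states and the horizon grow? And does such a scheme need completeness?

This paper answers both questions for cone constraints. Let $K\subset\RR^d$ be the closed convex cone of permitted portfolios, and let $H=\log(1+\mathrm{SR}^2)$. There are three main results.

First, suppose that the drift follows one of $N$ deterministic paths bounded by $\beta$, with prior probabilities $\pi_i>0$. Theorem \ref{thm:var} gives, for every $K$,
\[
\cA-\beta\sqrt{2T\log N}\le H\le\cA+\log\frac1{\min_i\pi_i},\qquad
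\cA=\inf\EE\int_0^T\Big(\tfrac12v_t(p_t)+|\Pi q_t(p_t)|^2\Big)dt .
\]
Here $q_t(p)$ and $v_t(p)$ are the mean and variance of the drift under a belief $p$, $\Pi$ is the projection onto $K$, and the infimum is over martingales of beliefs. Neither the filtering equation nor the Brownian motion appears in $\cA$.

Second, in the complete market $K=\RR^d$ with a finite-state drift, $H$ and the optimal feedback coefficient can be approximated in randomized polynomial time (Theorem \ref{thm:easy}). The cost is polynomial in the horizon as well as in the numbers of stocks and states.

Third, for \emph{every} $K$ other than $\{0\}$ and $\RR^d$, it is PSPACE-hard to approximate $H$ within $T^{1-\eps}$, even for drifts of norm at most one (Theorem \ref{thm:hard}). An error of $T$ is trivial to achieve. The case $K=\RR_+$ is a single stock without short sales. The case $K=\RR\times\{0\}$ is an unconstrained stock together with one observed index that is not traded. In neither case is there a randomized polynomial scheme, unless $\mathrm{PSPACE}=\mathrm{BPP}$. For $K=\RR_+$ we also show that nearly optimal feedback rules cannot always be represented by circuits of polynomial size, unless the polynomial hierarchy collapses. These are worst-case statements, and the hard markets have many states and long horizons.

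The closest earlier work is the following. Minimization over martingales of beliefs comes from the repeated games of Aumann and Maschler \cite{AM}, and $\cA$ has the form of the value found by Cardaliaguet and Rainer \cite{CR} for such games in continuous time. Our proof borrows convex duality \cite{DM}, approachability and entropic potentials \cite{Bl,CL}, and an entropy bound on martingales \cite{Ne}. An asymptotic link between partially observed risk-sensitive control and games appears in \cite{JBE}. B\"auerle and Grether \cite{BG} found the long-horizon portfolio of a power-utility investor facing one stock with a constant unknown drift.

On the complexity side, Papadimitriou and Tsitsiklis \cite{PT} proved that partially observed Markov decision problems are PSPACE-hard. Dyer and Stougie \cite{DS} did so for multistage programs with decision-dependent probabilities. In both settings the decisions act on the underlying randomness. Here the problem is convex, the controlled state is a scalar, and trading affects neither the drift nor the information. The use of interactive proofs for the inapproximability of stochastic problems goes back at least to \cite{CFLS}. Our polynomial scheme is the easier half of the dichotomy, and rests on the integration algorithm of Applegate and Kannan \cite{AK}.

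Section 2 collects the results that we quote. Section 3 sets up the model and solves the complete market. Section 4 proves the variational formula, and Section 5 proves the dichotomy.

\section{Preliminaries}
Let $\Delta$ be the simplex of probability vectors in $\RR^N$, $N\ge2$. Its elements are called \emph{beliefs}. Write $\Ent(p)=-\sum_ip_i\log p_i$ and $\KL(p'|p)=\sum_ip_i'\log(p_i'/p_i)$. We use Pinsker's inequality $\|p'-p\|_1^2\le2\KL(p'|p)$ and the identity
\begin{equation}\label{gibbs}
\max_{p'\in\Delta}\big\{p'\cdot z-\eta^{-1}\KL(p'|p)\big\}=\eta^{-1}\log\sum_ip_ie^{\eta z_i},\qquad\eta>0.
\end{equation}
For a continuous $\varphi$ on $\Delta$, the largest convex minorant $\vex\varphi$ is continuous. Its value at $p$ is the minimum of $\EE\varphi(p')$ over random beliefs $p'$ with mean $p$, and $N+1$ values of $p'$ suffice.

The projection $\Pi$ onto a closed convex cone $K$ is $1$-Lipschitz, the function $|\Pi q|^2$ is convex, and
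\begin{equation}\label{cone}
q\cdot\Pi q=|\Pi q|^2,\qquad u\cdot q\le u\cdot\Pi q\quad(u\in K).
\end{equation}

We quote three theorems. The first is from \cite{AK}; see \cite{GLL} for faster algorithms in the smooth, strongly convex case.

\begin{theorem}[Log-concave integration]\label{thm:AK}
Let $U$ be a convex $\ell$-Lipschitz function on $[-\varrho,\varrho]^n$, given by an evaluation oracle. There is a randomized algorithm which, with probability at least $3/4$, finds the integral of $e^{-U}$ over the cube within a factor $1\pm\eps$, in time polynomial in $n,\ell,\varrho$ and $1/\eps$.
\end{theorem}

A \emph{game against chance} is a Boolean circuit whose input bits are ordered, each being assigned either to a prover or to a fair coin. The bits are set in order, and the prover sees all earlier bits. The \emph{value} is the largest probability of output $1$ that the prover can achieve. The next theorem is the public-coin form of $\mathrm{IP}=\mathrm{PSPACE}$ \cite{Sh,GS}.

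\begin{theorem}\label{thm:IP}
For each language in $\mathrm{PSPACE}$ there is a polynomial-time map from words to games against chance, such that the value is at least $2/3$ for words in the language and at most $1/3$ for the others.
\end{theorem}

The last theorem is due to Stockmeyer \cite{St}. As usual, $\Sigma_k^p$ is the $k$th level of the polynomial hierarchy.

\begin{theorem}[Approximate counting]\label{thm:St}
Given a circuit that maps each $x\in\{0,1\}^n$ to a nonnegative integer $c(x)$, one can approximate $\sum_xc(x)$ within a factor $1.1$ in deterministic polynomial time with a $\Sigma_2^p$ oracle.
\end{theorem}

\section{Problem formulation}
\subsection{Model setup}
There are $d$ stocks, with discounted prices satisfying
\[
dS_t^a=S_t^a\,dZ_t^a,\qquad Z_t=\int_0^t\mu_s\,ds+W_t,\qquad t\in[0,T].
\]
Here $W$ is a standard $d$-dimensional Brownian motion, and $\mu$ is a measurable process independent of $W$ with $|\mu_t|\le\beta$. A constant interest rate and a constant invertible volatility matrix reduce to this case by discounting and a linear change of variables. The investor's information $(\cG_t)$ is the augmented filtration of $Z$. Fix a closed convex cone $K\subset\RR^d$.

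\begin{definition}
A portfolio $u$ is \textbf{admissible} if it is $(\cG_t)$-progressive, takes values in $K$, and satisfies $\EE\int_0^T|u_t|^2dt<\infty$. Its wealth process is $Y_t=y_0+\int_0^tu_s\cdot dZ_s$.
\end{definition}

\emph{Problem (MV).} Given $z>y_0$, minimize $\Var(Y_T)$ over admissible portfolios with $\EE Y_T=z$.

\subsection{Optimization under partial information}
Define
\[
\xi_t=1-\int_0^tu_s\cdot dZ_s,\qquad V=\inf_u\EE\xi_T^2,\qquad H=-\log V .
\]
The terminal gains $G=Y_T-y_0$ form a cone. The minimum of $\EE(1-cG)^2$ over $c\ge0$ is $\Var(G)/\EE G^2$ if $\EE G>0$, and is $1$ otherwise. Hence $e^H-1$ is the square of the best Sharpe ratio, and the value of (MV) is
\[
\frac{(z-y_0)^2}{e^H-1}.
\]
The problem is infeasible if $H=0$. Thus $H$ determines the efficient frontier.

Let $\QQ$ be the measure on $\cG_T$ under which $Z$ is a Brownian motion. By Girsanov's theorem, the density of $\PP$ with respect to $\QQ$ on $\cG_t$ is
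\[
\Lambda_t=\int\exp\Big(\int_0^tm_s\cdot dZ_s-\frac12\int_0^t|m_s|^2ds\Big)\,\PP(\mu\in dm).
\]
It has moments of all orders, and Jensen's inequality gives
\begin{equation}\label{neg}
\EE_\QQ\Lambda_T^{-r}\le e^{r(r+1)\beta^2T/2},\qquad r>0.
\end{equation}

We call a portfolio \emph{proportional} if $u_t=\xi_tw_t$, where $w$ is a progressive $K$-valued functional of $Z$ with $|w_t|\le\beta$. Then $\xi$ is the stochastic exponential of $-\int w\cdot dZ$, and It\^o's formula gives $\EE\xi_t^4\le e^{10\beta^2t}$. So the same rule is admissible for every drift bounded by $\beta$.

\subsection{The complete market}
The next statement is the martingale solution of \cite{XZ,XXZ}. We apply the Clark--Ocone formula to the observation rather than to the innovation.

\begin{proposition}\label{prop:complete}
If $K=\RR^d$, then $e^H=\EE_\QQ\Lambda_T^{-1}$, and $V$ is attained by the proportional portfolio with
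\begin{equation}\label{w}
w_t=\frac{\EE_\QQ\big(\Lambda_T^{-1}\EE(\mu_t|\cG_T)\,\big|\,\cG_t\big)}{\EE_\QQ(\Lambda_T^{-1}|\cG_t)} .
\end{equation}
Consequently, $0\le H\le\beta^2T$ for every $K$.
\end{proposition}
\begin{proof}
For admissible $u$, the Cauchy--Schwarz inequality and \eqref{neg} give $\EE_\QQ(\int_0^T|u|^2dt)^{1/2}<\infty$. Hence $1=\EE_\QQ\xi_T=\EE(\xi_T/\Lambda_T)$, and therefore $1\le\EE\xi_T^2\cdot\EE_\QQ\Lambda_T^{-1}$. Equality holds for $\xi_T=\Lambda_T^{-1}/\EE_\QQ\Lambda_T^{-1}$. The Malliavin derivative with respect to $Z$ is $D_t\Lambda_T=\Lambda_T\EE(\mu_t|\cG_T)$. By the Clark--Ocone formula under $\QQ$, this $\xi_T$ is produced by $u_t=\xi_tw_t$, and clearly $|w_t|\le\beta$. The last claim follows from \eqref{neg}, since $H$ increases with $K$.
\end{proof}

In this case, if $H>0$, the solution of (MV) is the feedback portfolio $\big(y_0+\frac{z-y_0}{1-V}-Y_t\big)w_t$.

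We shall also need to compare markets with nearby drifts.

\begin{lemma}\label{lem:compare}
Let $(\mu,\mu')$ be a pair of drifts bounded by $\beta$ and independent of $W$, and let $\EE'$ denote expectation in the market with drift $\mu'$. For every proportional portfolio and $0<\theta\le1/2$,
\[
\log\EE'\xi_T^2\le\log\EE\xi_T^2+12\theta\beta^2T+\theta\log\EE\exp\Big(\frac1{2\theta^2}\int_0^T|\mu_t-\mu_t'|^2dt\Big).
\]
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the stochastic exponential of $\int(\mu'-\mu)\cdot dW$ at time $T$. By Girsanov's theorem and H\"older's inequality,
\[
\EE'\xi_T^2=\EE(\xi_T^2\mathcal D)\le(\EE\xi_T^2)^{1-2\theta}(\EE\xi_T^4)^\theta(\EE\mathcal D^{1/\theta})^\theta .
\]
Use $\EE\xi_T^2\ge e^{-\beta^2T}$ and $\EE\xi_T^4\le e^{10\beta^2T}$, and compute the last factor by conditioning on $(\mu,\mu')$.
\end{proof}

\section{A variational formula for the efficient frontier}
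In this section $\mu_t=\mu_I(t)$. The hidden index $I$ has law $\pi\in\Delta$, with $\pi_{\min}=\min_i\pi_i>0$. The \emph{scenarios} $\mu_1,\dots,\mu_N$ are deterministic measurable functions bounded by $\beta$. For $p\in\Delta$ put
\[
q_t(p)=\sum_ip_i\mu_i(t),\qquad v_t(p)=\sum_ip_i|\mu_i(t)-q_t(p)|^2,
\]
\begin{equation}\label{f}
f_t(p)=\tfrac12v_t(p)+|\Pi q_t(p)|^2=\tfrac12\sum_ip_i|\mu_i(t)|^2-\tfrac12|q_t(p)|^2+|\Pi q_t(p)|^2 .
\end{equation}
Both $v_t$ and $f_t$ take values in $[0,\beta^2]$.

A \emph{step martingale} consists of a partition $0=t_0<\dots<t_m=T$ and a martingale $(p^1,\dots,p^m)$ of beliefs on an auxiliary finite probability space. We set $p_t=p^k$ on $[t_{k-1},t_k)$ and $p_T=p^m$. Its mean is not prescribed. Define
\[
\cA=\inf\EE\int_0^Tf_t(p_t)\,dt,
\]
where the infimum is over all step martingales.

\begin{theorem}\label{thm:var}
For every closed convex cone $K$,
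\[
\cA-\beta\sqrt{2T\log N}\le H\le\cA+\log(1/\pi_{\min}).
\]
The first inequality remains true if only proportional portfolios are allowed.
\end{theorem}
\begin{proof}
For a given partition, put
\[
F_k(p)=\int_{t_{k-1}}^{t_k}f_t(p)\,dt,\qquad g_m=0,\qquad g_{k-1}=\vex(F_k+g_k).
\]
By backward induction and the description of $\vex$ in Section 2, $\min g_0$ is the least cost of a step martingale on this partition. So $\cA$ is the infimum of $\min g_0$ over partitions. Let
\[
X_t^i=\log\pi_i+\int_0^t\mu_i\cdot dZ-\frac12\int_0^t|\mu_i|^2ds,\qquad\text{so that}\qquad\Lambda_t=\sum_ie^{X_t^i}.
\]

\emph{Step 1: the upper bound.} Fix an admissible $u$ and a belief $p$, and write $q=q_t(p)$. By \eqref{f}, the process $A_t=\exp(p\cdot X_t+\int_0^tf_s(p)ds)$ satisfies $dA_t=A_t(q\cdot dZ_t+|\Pi q|^2dt)$. Under $\QQ$, the drift of $A_t(\xi_t^+)^2$ is therefore
\[
A_t1_{\{\xi_t>0\}}\big(|u_t|^2-2\xi_tu_t\cdot q+\xi_t^2|\Pi q|^2\big)\ge A_t1_{\{\xi_t>0\}}|u_t-\xi_t\Pi q|^2\ge0,
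\]
where we used \eqref{cone}. Also $A_t\le e^{\beta^2T}\Lambda_t$, so $A_t(\xi_t^+)^2$ is dominated by the uniformly integrable martingale $e^{\beta^2T}\EE_\QQ(\Lambda_T\sup_s\xi_s^2\,|\,\cG_t)$. Hence it is a $\QQ$-submartingale.

Let $\Psi_k(x)=\max_p\{p\cdot x-g_k(p)\}$. For each $p$, the submartingale property gives
\[
\EE_\QQ\big((\xi_{t_k}^+)^2e^{\Psi_k(X_{t_k})}\,\big|\,\cG_{t_{k-1}}\big)\ge(\xi_{t_{k-1}}^+)^2\exp\big(p\cdot X_{t_{k-1}}-F_k(p)-g_k(p)\big).
\]
Take the supremum over a countable dense set of $p$. A function and its convex minorant have the same conjugate, so the exponent on the right becomes $\Psi_{k-1}(X_{t_{k-1}})$. Since $\Psi_m(X_T)=\max_iX_T^i\le\log\Lambda_T$, we get
\[
\EE\xi_T^2=\EE_\QQ(\Lambda_T\xi_T^2)\ge e^{\Psi_0(X_0)}\ge\pi_{\min}e^{-\min g_0}.
\]
The portfolio and the partition were arbitrary, so the upper bound follows.

\emph{Step 2: a regularized potential.} If $\beta^2T\le2\log N$, then $\cA\le\beta^2T\le\beta\sqrt{2T\log N}$ and the lower bound is trivial. Otherwise let $\eta=\sqrt{2\log N/(\beta^2T)}<1$. Take a uniform partition of mesh $\delta\le1$, and define
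\[
\Phi_k(x)=\max_{p\in\Delta}\big\{p\cdot x-g_k(p)+\eta^{-1}\Ent(p)\big\}.
\]
By strict concavity, the maximizer $p=\hat p_k(x)$ is unique and continuous in $x$. Its coordinates are positive, because the entropy has infinite inward slope at the boundary, whereas $g_k$ lies below its chords. Optimality along the segment from $p$ to another belief $p'$, together with the convexity of $g_k$, gives
\[
(p'-p)\cdot x-g_k(p')+g_k(p)+\eta^{-1}\nabla\Ent(p)\cdot(p'-p)\le0 .
\]
Equivalently, $p'\cdot x-g_k(p')+\eta^{-1}\Ent(p')\le\Phi_k(x)-\eta^{-1}\KL(p'|p)$. By \eqref{gibbs},
\begin{equation}\label{smooth}
\Phi_k(x+z)\le\Phi_k(x)+\eta^{-1}\log\sum_ip_ie^{\eta z_i},\qquad z\in\RR^N.
\end{equation}
Moreover, $g_{k-1}\le F_k+g_k$ implies
\begin{equation}\label{step}
\Phi_k(x)-F_k(p)\le\Phi_{k-1}(x).
\end{equation}

\emph{Step 3: the portfolio.} On $(t_{k-1},t_k]$ take $p=\hat p_k(X_{t_{k-1}})$ and $q_t=q_t(p)$, and use the proportional portfolio with $w_t=\Pi q_t$. Put $z=X_{t_k}-X_{t_{k-1}}$ and $y_i=z_i-p\cdot z$. By \eqref{cone} we have $|q_t-2w_t|=|q_t|$, whence
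\begin{equation}\label{tilt}
\frac{\xi_{t_k}^2}{\xi_{t_{k-1}}^2}\,e^{p\cdot z}=e^{-F_k(p)}\exp\Big(\int_{t_{k-1}}^{t_k}(q_t-2w_t)\cdot dZ_t-\frac12\int_{t_{k-1}}^{t_k}|q_t-2w_t|^2dt\Big).
\end{equation}
Condition on $\cG_{t_{k-1}}$, and let $\widetilde\EE$ be expectation under $\QQ$ weighted by the last exponential. Under this measure $y_i$ is Gaussian, with mean $O(\delta)$ and variance $\int_{t_{k-1}}^{t_k}|\mu_i-q_t|^2dt$. So $\widetilde\EE\sum_ip_iy_i^2\le\beta^2\delta+O(\delta^2)$. Here and below the constants depend only on $N$ and $\beta$.

The function $\gamma(s)=(\sum_ip_ie^{\eta sy_i})^{1/\eta}$ has $\gamma(0)=1$, $\gamma'(0)=p\cdot y=0$ and $\gamma''(0)=\eta\sum_ip_iy_i^2$. On $[0,1]$ it satisfies $|\gamma'''|\le12\|y\|_\infty^3e^{\|y\|_\infty}$. Hence
\[
\widetilde\EE\gamma(1)\le\exp\big(\tfrac12\eta\beta^2\delta+C\delta^{3/2}\big).
\]
Combining this with \eqref{smooth}, \eqref{step} and \eqref{tilt}, we obtain
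\[
\EE_\QQ\big(\xi_{t_k}^2e^{\Phi_k(X_{t_k})}\,\big|\,\cG_{t_{k-1}}\big)\le\xi_{t_{k-1}}^2\exp\big(\Phi_{k-1}(X_{t_{k-1}})+\tfrac12\eta\beta^2\delta+C\delta^{3/2}\big).
\]
Since $\eta<1$, we have $\Phi_m(X_T)=\eta^{-1}\log\sum_ie^{\eta X_T^i}\ge\log\Lambda_T$. Since $X_0^i\le0$, we have $\Phi_0(X_0)\le-\cA+\eta^{-1}\log N$. Therefore
\[
\log\EE\xi_T^2\le-\cA+\eta^{-1}\log N+\tfrac12\eta\beta^2T+CT\sqrt\delta=-\cA+\beta\sqrt{2T\log N}+CT\sqrt\delta .
\]
Letting $\delta\to0$ finishes the proof.
\end{proof}

If the scenarios are constant, then $f$ does not depend on time and $\cA=T\min f$.

\begin{corollary}\label{cor:const}
For constant scenarios, let $\kappa=\min_{p\in\Delta}\{\frac12v(p)+|\Pi q(p)|^2\}$. Then
\[
-\beta\sqrt{2T\log N}\le H-\kappa T\le\log(1/\pi_{\min}).
\]
\end{corollary}

\begin{remark}\rm
In the model of \cite{XXZ}, with excess drifts $a>b$, we get $\kappa=\min_{b\le q\le a}\{q^2+\frac12(a-q)(q-b)\}$. For $b=-a$ this is $a^2/2$. The investor eventually learns the trend, yet achieves only half the exponent of someone who knows it from the start.

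For constant scenarios, Steps 2 and 3 also work with the constants $g_k=(T-t_k)\kappa$. Then $\hat p_k(x)$ is proportional to $(e^{\eta x_i})_i$. So the rate $\kappa$ is attained by trading myopically on the posterior raised to the power $\eta$.
\end{remark}

The next lemma shows that little is lost by updating beliefs only on a coarse grid.

\begin{lemma}\label{lem:freeze}
For every step martingale $(p_t)$ and every partition $(t_k)$ of mesh at most $\tau$, not necessarily its own,
\[
\EE\int_0^Tf_t(p_t)\,dt\ge\sum_k\EE F_k(p_{t_{k-1}})-\beta^2\tau\log N .
\]
\end{lemma}
\begin{proof}
Let $a=t_{k-1}\le t<t_k=b$. By \eqref{f}, the function $f_t+\frac12|q_t|^2$ is convex. Jensen's inequality, the martingale property and Pinsker's inequality give
\begin{align*}
\EE f_t(p_a)-\EE f_t(p_t)&\le\tfrac12\EE|q_t(p_t)-q_t(p_a)|^2\le\beta^2\EE\KL(p_t|p_a)\\
&=\beta^2\EE\big(\Ent(p_a)-\Ent(p_t)\big)\le\beta^2\EE\big(\Ent(p_a)-\Ent(p_b)\big).
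\end{align*}
Integrate in $t$ and sum over $k$. The entropy differences add up to at most $\log N$.
\end{proof}

\section{Numerical schemes and their limits}
\begin{definition}
A \textbf{finite-state market} has an integer horizon $T$ and drift $\mu_t=m(\lfloor t\rfloor,\chi_t)$. Here $m$ is a table of vectors, and $\chi$ is a time-homogeneous continuous-time Markov chain on $\{1,\dots,N\}$, independent of $W$. The initial law and jump rates of $\chi$ are rational, and its exit rates are at most $\lambda$. The \textbf{size} of the market is the length of its description plus $T+\beta+\lambda$. It is a \textbf{Markov market} if $m$ does not depend on time.
\end{definition}

\subsection{A polynomial scheme for the complete market}
\begin{theorem}\label{thm:easy}
Consider finite-state markets with rational tables and $K=\RR^d$, where $d$ is part of the input. There is a randomized algorithm which, with probability at least $3/4$, computes $H$ within $\eps$. Given also a rational time $t<T$ and a rational value of the filter $\PP(\chi_t=\cdot\,|\,\cG_t)$, it computes each coordinate of \eqref{w} within $\eps$. Its running time is polynomial in the size of the market, the length of these additional data, and $1/\eps$.
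\end{theorem}
\begin{proof}
We may assume $\beta\ge1$. Let $0<\theta\le1/2$. Choose a grid $(t_k)$ that contains the integers and has mesh $\delta\le\theta^2/(2\beta^2)$. Let $\mu'$ be the drift frozen at the left end of each grid interval. Then $\int_0^T|\mu-\mu'|^2dt\le4\beta^2\delta J$, where the number $J$ of jumps of $\chi$ is stochastically dominated by a Poisson variable with mean $\lambda T$. In particular, $\log\EE e^J\le2\lambda T$. Both markets have proportional optimal portfolios, by Proposition \ref{prop:complete}. Applying Lemma \ref{lem:compare} in both directions gives
\[
|H-H'|\le\theta(12\beta^2+2\lambda)T .
\]
So a grid with polynomially many points makes $|H-H'|\le\eps/2$.

Let $y\in\RR^n$ list the normalized increments $(Z_{t_k}-Z_{t_{k-1}})/\sqrt{t_k-t_{k-1}}$. The likelihood of the frozen market is
\[
\Lambda'(y)=\EE\exp\big(\alpha\cdot y-\tfrac12|\alpha|^2\big),\qquad\alpha=\big(\sqrt{t_k-t_{k-1}}\,\mu_{t_{k-1}}\big)_k,\qquad|\alpha|\le\beta\sqrt T .
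\]
Thus $\log\Lambda'$ is convex and $\beta\sqrt T$-Lipschitz. The forward recursion of the filter expresses $\Lambda'(y)$ through a product of $N\times N$ matrices, so it can be evaluated to polynomially many digits in polynomial time. Now
\[
e^{H'}=(2\pi)^{-n/2}\int_{\RR^n}e^{-U(y)}dy\ge1,\qquad U(y)=\tfrac12|y|^2+\log\Lambda'(y).
\]
By \eqref{neg} and the Cauchy--Schwarz inequality, the complement of $[-\varrho,\varrho]^n$ contributes at most $(2ne^{3\beta^2T-\varrho^2/2})^{1/2}$ to $e^{H'}$. This is negligible for a polynomially large $\varrho$. The function $U$ is convex, with a polynomial Lipschitz constant on the cube, so Theorem \ref{thm:AK} gives $H'$ within $\eps/2$.

For the portfolio, let $\pi$ be the value of the filter and let $m_i$ be the $a$th coordinate of $m(\lfloor t\rfloor,i)$. Let $\Lambda^i$ be the likelihood of the increments of $Z$ after $t$, given $\chi_t=i$. By the Markov property and \eqref{w}, we have $w_t^a=\varphi'(0)$, where
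\[
\varphi(s)=-\log\EE_\QQ\Big[\Big(\sum_i\pi_ie^{sm_i}\Lambda^i\Big)^{-1}\Big].
\]
Differentiating twice expresses $\varphi''$ as the mean of a variance of $(m_i)$ minus the variance of a mean of $(m_i)$. Hence $|\varphi''|\le\beta^2$. Also, $\log\sum_i\pi_ie^{sm_i}-\varphi(s)$ is the number $H$ of the market on $[t,T]$ whose initial law is proportional to $(\pi_ie^{sm_i})_i$, so the first part computes it. Take $s=\eps/\beta^2$ and compute $\varphi(s)$ and $\varphi(0)$ within $\eps s/4$. Their difference quotient is within $\eps$ of $w_t^a$. Medians of repeated runs make all the estimates hold together with probability at least $3/4$.
\end{proof}

\subsection{Hardness for every other cone}
Fix $d$ and a closed convex cone $K$ different from $\{0\}$ and $\RR^d$. Choose a unit vector $e^+\in K$. Choose also a unit vector $e^-$ with $\Pi e^-=0$, by normalizing $q-\Pi q$ for some $q\notin K$. We use only the drifts $e^+,0,e^-$, and encode them by three symbols. For $K=\RR_+$ they are the bull, flat and bear trends $1,0,-1$.

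A \emph{calendar market} is a finite-state market with these three drifts in which $\chi$ is constant and uniformly distributed, and $2\le N\le T$. In other words, the drift follows one of $N$ equally likely known calendars.

\emph{Problem $(\mathrm{GAP}_\eps)$.} Given a market and a rational $h$ such that either $H\le h$ or $H\ge h+T^{1-\eps}$, decide which holds.

\begin{theorem}\label{thm:hard}
Let $0<\eps<1/2$, and let $K$ be any closed convex cone other than $\{0\}$ and $\RR^d$.
\begin{enumerate}
\item[(i)] $\mathrm{GAP}_\eps$ is $\mathrm{PSPACE}$-hard for calendar markets.
\item[(ii)] $\mathrm{GAP}_\eps$ is $\mathrm{PSPACE}$-hard for Markov markets with drifts in $\{e^+,0,e^-\}$.
\item[(iii)] For $d=1$ and $K=\RR_+$, the problem in (i) is $\mathrm{PSPACE}$-complete.
\end{enumerate}
\end{theorem}

The proof goes through a game on beliefs. By a \emph{form} we mean a function $G(p)=\sum_{i<l}a_{il}p_ip_l$ with integer coefficients. Its \emph{weight} is $\sum|a_{il}|$. For forms $G_1,\dots,G_L$, let
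\[
\cB=\min\EE\sum_{k=1}^LG_k(p^k),
\]
the minimum being over finitely valued martingales of beliefs. The first lemma turns forms into a market.

\begin{lemma}\label{lem:market}
Let $G_1,\dots,G_L$ be nonzero forms, and let $S$ be six times their total weight. There is an integer $c$, computable in polynomial time, with the following property. For every integer $R\ge N$ one can construct, in time polynomial in $R$ and $S$, a calendar market with $T=RS$ and
\[
R(2\cB+c)-S\log N\le\cA\le R(2\cB+c).
\]
\end{lemma}
\begin{proof}
Let $A$ be a set of scenarios, and write $s=\sum_{i\in A}p_i$. In a unit period where the drift is $e^\pm$ on $A$ and $0$ elsewhere, \eqref{f} gives
\begin{equation}\label{gadget}
f_t(p)=\tfrac12(s\pm s^2).
\end{equation}
Follow this period by the corresponding one for the complement of $A$. Put $\psi_A=s(1-s)$. The two periods together cost $\psi_A$ if we use $e^-$, and $1-\psi_A$ if we use $e^+$. Also
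\[
2p_ip_l=\psi_{\{i\}}+\psi_{\{l\}}-\psi_{\{i,l\}}\qquad(i\ne l).
\]
Hence there is a block of periods, of length six times the weight of $G_k$, over which $f_t(p)$ integrates to $2G_k(p)+c_k$ for a known integer $c_k$. Let $c=\sum_kc_k$. The market consists of $R$ copies of the first block, then $R$ copies of the second, and so on.

Step martingales that change only between these $L$ stages give the upper bound. For the lower bound, apply Lemma \ref{lem:freeze} to the partition into copies. The cost of any step martingale is then at least $\sum\EE(2G_k(p_a)+c_k)-S\log N$. The sum is over all copies, with $k$ the stage of the copy and $a$ its starting time. In each stage select the copy with the smallest expectation. The $L$ selected beliefs form a martingale, so the sum is at least $R(2\cB+c)$.
\end{proof}

The second lemma turns a game against chance into forms. The idea is to hold a coordinate of the belief at $1/2$ by a convex cost, and then push it to $\{0,1\}$ by a concave cost. A martingale can comply only by tossing a fair coin.

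\begin{lemma}\label{lem:game}
From a game against chance with value $1-\omega$, one can construct in polynomial time integers $n$ and $c_0$, and nonzero forms of polynomial weight in $N=2n$ variables, such that
\[
\omega-\tfrac18\le n^2\cB+c_0\le\omega .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a quadratic payoff.} Write the circuit with AND and NOT gates. After the input bits, let the prover set one further bit for each gate. Let $n\ge2$ be the total number of bits. Following Rosenberg \cite{Ro}, charge $xy-2g(x+y)+3g$ for a gate $g=x\wedge y$. Charge $(g+x-1)^2$ for a gate $g=\neg x$, and a further $1-g$ for the output gate. Each gate charge vanishes on consistent bits and is at least $1$ otherwise. The total charge $P$ is an integer polynomial of degree at most two. Its minimum over the gate bits is $0$ if the circuit accepts and $1$ if it rejects.

Put $\omega_n=P$ on $\{0,1\}^n$. For $\sigma\in\{0,1\}^{r-1}$, let $\omega_{r-1}(\sigma)$ be the minimum of $\omega_r(\sigma0)$ and $\omega_r(\sigma1)$ if bit $r$ belongs to the prover, and their average if it is a coin. Then $\omega_0=\omega$. Let $B$ be twice the sum of the absolute values of the coefficients of $P$. Then $0\le\omega_r\le B$, and $P$ is $B$-Lipschitz on $[0,1]^n$ for $\|\cdot\|_1$. With $L=2n+1$, define for $1\le r\le n$
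\[
P_{2r-1}=\begin{cases}nB^2(2x_r-1)^2&\text{if bit $r$ is a coin},\\0&\text{otherwise},\end{cases}\qquad P_{2r}=4Bx_r(1-x_r),\qquad P_L=P .
\]

\emph{Step 2: the forms.} Index the scenarios by $(j,b)\in\{1,\dots,n\}\times\{0,1\}$. Put $x_j^b=np_{jb}$ and $m_j=p_{j0}+p_{j1}$. Call $p$ \emph{balanced} if $m_j=1/n$ for all $j$. Balanced beliefs correspond to points $x\in[0,1]^n$ through $x_j^1=x_j$ and $x_j^0=1-x_j$. On them, for $j\ne l$,
\[
x_jx_l=n^2p_{j1}p_{l1},\quad x_j=n^2p_{j1}m_l,\quad1=n^2m_jm_l,\quad x_j^2=x_j-n^2p_{j0}p_{j1}.
\]
So there are forms $G_k'$ of polynomial weight with $n^2G_k'=P_k$ on balanced beliefs. Let $M_0$ be $2nB$ plus $n^2$ times their largest weight. Put $M=12M_0^2$ and
\[
G_k=G_k'-2M\sum_{j<l}m_jm_l,\qquad c_0=LMn(n-1).
\]
These forms are nonzero. With $\Xi(p)=\sum_j(m_j-1/n)^2=1-1/n-2\sum_{j<l}m_jm_l$, we have
\[
n^2\cB+c_0=\min\EE\sum_{k=1}^L\widehat P_k(p^k),\qquad\widehat P_k=n^2G_k'+n^2M\Xi .
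\]

\emph{Step 3: the upper bound.} Let $\sigma\in\{0,1\}^n$ be the random outcome under an optimal prover. Let $p^k$ be the balanced belief with $x=\EE(\sigma\,|\,\sigma_1,\dots,\sigma_{\lfloor k/2\rfloor})$. This is a martingale. At $k=2r-1$ we have $x_r=1/2$ if bit $r$ is a coin, and at $k=2r$ we have $x_r\in\{0,1\}$. So all costs vanish except the last, whose mean is $\EE P(\sigma)=\omega$.

\emph{Step 4: the lower bound.} For $\sigma\in\{0,1\}^r$ let $\ell_\sigma(p)=\sum_{j\le r}x_j^{1-\sigma_j}$. This is linear in $p$, and equals $\sum_{j\le r}|x_j-\sigma_j|$ on balanced beliefs. On the whole simplex define $C_L=0$ and
\begin{align*}
C_{2r}(p)&=\max_{\sigma\in\{0,1\}^r}\big\{\omega_r(\sigma)-B\ell_\sigma(p)\big\},&&0\le r\le n,\\
C_{2r-1}(p)&=\max_{\sigma\in\{0,1\}^{r-1}}\big\{x_r^0\omega_r(\sigma0)+x_r^1\omega_r(\sigma1)-B\ell_\sigma(p)\big\},&&1\le r\le n.
\end{align*}
These functions are convex and $nB$-Lipschitz for $\|\cdot\|_1$, and $C_0=\omega$. Put $\delta_k=1/(16n)$ if $k=2r-1$ and bit $r$ is a coin, and $\delta_k=0$ otherwise. We claim that on balanced beliefs
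\begin{equation}\label{sub}
P_k+C_k\ge C_{k-1}-\delta_k .
\end{equation}

For $k=L$, this is the Lipschitz property of $P$.

For $k=2r$, choose $b$ with $t=x_r^{1-b}\le1/2$. For every $\sigma\in\{0,1\}^{r-1}$ we have $\ell_{\sigma b}=\ell_\sigma+t$ and
\[
\omega_r(\sigma b)\ge x_r^0\omega_r(\sigma0)+x_r^1\omega_r(\sigma1)-Bt .
\]
Thus $C_{2r}\ge C_{2r-1}-2Bt$, and $2Bt\le4Bt(1-t)=P_{2r}$.

For $k=2r-1$ and a bit of the prover, the convex combination $x_r^0\omega_r(\sigma0)+x_r^1\omega_r(\sigma1)$ is at least $\omega_{r-1}(\sigma)$. For a coin it is at least $\omega_{r-1}(\sigma)-Bt/2$, where now $t=|2x_r-1|$, and $nB^2t^2-Bt/2\ge-1/(16n)$. This proves \eqref{sub}.

Now let $p$ be any belief. Rescaling each pair $(p_{j0},p_{j1})$ to mass $1/n$, arbitrarily if the pair is zero, gives a balanced belief at distance $\sum_j|m_j-1/n|\le\sqrt{n\Xi(p)}$ from $p$. The function $n^2G_k'+C_k-C_{k-1}$ is $M_0$-Lipschitz. So \eqref{sub} implies, on all of $\Delta$,
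\[
\widehat P_k+C_k-C_{k-1}\ge-\delta_k+n^2M\Xi-M_0\sqrt{n\Xi}\ge-\delta_k-\frac1{48n}.
\]
The errors add up to at most $1/8$. For any martingale, Jensen's inequality gives $\EE C_k(p^{k+1})\ge\EE C_k(p^k)$. Therefore
\[
\EE\sum_k\widehat P_k(p^k)\ge\sum_k\EE\big(C_{k-1}(p^k)-C_k(p^k)\big)-\tfrac18\ge\omega-\tfrac18 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
(i) Fix a language in PSPACE and an input word. Apply Theorem \ref{thm:IP}, then Lemma \ref{lem:game}, and then Lemma \ref{lem:market} with $R=(100nS)^{\lceil3/\eps\rceil}$. The resulting market has polynomial size. We have $n^2\cB+c_0\le1/3$ if the word is in the language, and $n^2\cB+c_0\ge1/2$ otherwise. Put $h_0=R\big(c+2(\frac13-c_0)/n^2\big)$. In the two cases, respectively,
\[
R(2\cB+c)\le h_0\qquad\text{and}\qquad R(2\cB+c)\ge h_0+\frac R{3n^2}.
\]
Theorem \ref{thm:var} and Lemma \ref{lem:market} give
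\begin{equation}\label{err}
|H-R(2\cB+c)|\le S\log N+\sqrt{2T\log N}+14,
\end{equation}
where the constant $14$ is spare and is kept for (ii). By the choice of $R$, each of the three terms on the right, and also $T^{1-\eps}$, is at most $R/(100n^2)$. Let $h=h_0+R/(10n^2)$. Then $H\le h$ in the first case and $H\ge h+T^{1-\eps}$ in the second.

(ii) We replace calendar time by a fast hidden clock. Extend the calendars $\mu_i$ from (i) so that they are constant on $[T-1,\infty)$. Let $\Gamma$ be an independent Poisson process of rate $\lambda=16T^7$, and put $\mu_i'(t)=\mu_i(\Gamma_t/\lambda)$. The drift $\mu_I'(t)$ is a function of the homogeneous chain $(I,\Gamma_t\wedge\lambda T)$. This defines a Markov market of polynomial size. It suffices to prove \eqref{err} for its value $H'$.

Let $\zeta=\sup_{t\le T}|\Gamma_t/\lambda-t|$. Doob's inequality gives
\[
\EE\zeta\le2\sqrt{T/\lambda},\qquad\EE e^{a\zeta}\le8e^{a^2T/\lambda}\quad(0\le a\le\lambda).
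\]
Unless $t$ is within $\zeta$ of one of $1,\dots,T-1$, we have $\mu_i'(t)=\mu_i(t)$ for every $i$. Since $|\mu_i'-\mu_i|\le2$,
\[
\frac12\int_0^T\max_i|\mu_i'-\mu_i|^2dt\le\int_0^T\max_i|\mu_i'-\mu_i|\,dt\le4T\zeta .
\]
Apply Lemma \ref{lem:compare} with $\theta=1/T$ to the proportional portfolios of Theorem \ref{thm:var}. As $\EE e^{4T^3\zeta}\le8e$, we obtain
\[
H'\ge\cA-\sqrt{2T\log N}-14 .
\]

For the other direction, consider the market with the equally likely deterministic scenarios $\bar\mu_i(t)=\EE\mu_i'(t)$, and mark its quantities with a bar. We have $\EE|\mu_i'|^2-|\bar\mu_i|^2\le\EE|\mu_i'-\mu_i|^2$ and $4T\EE\zeta\le1$. Jensen's inequality with respect to the clock gives
\[
\Lambda_T'\ge\frac1N\sum_i\exp\Big(\int_0^T\bar\mu_i\cdot dZ-\frac12\int_0^T\EE|\mu_i'|^2dt\Big)\ge e^{-1}\bar\Lambda_T .
\]
So every portfolio admissible in the Markov market is admissible in the barred market, and $H'\le\bar H+1$. By \eqref{f}, $|\bar f_t-f_t|\le4\max_i|\bar\mu_i(t)-\mu_i(t)|$, whence $\bar\cA\le\cA+4$. Theorem \ref{thm:var} now gives $H'\le\cA+\log N+5$. With Lemma \ref{lem:market}, the two bounds imply \eqref{err} for $H'$.

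(iii) It remains to prove membership in PSPACE. Let $\cA_1$ be the least cost of a step martingale on the integer partition. Lemma \ref{lem:freeze} gives $\cA\le\cA_1\le\cA+\log N$. Since $N\le T$, Theorem \ref{thm:var} yields $|H-\cA_1|=O(\sqrt{T\log T})=o(T^{1-\eps})$. Apart from finitely many markets, which can be tabulated, it therefore suffices to compute $\cA_1$ within $1$.

An optimal martingale is described by a tree of depth $T$ with $N+1$ children per node. Label each node by its probability times its belief. The root label lies in $\Delta$, and each label is the sum of the labels of its children. Conversely, every such labelling by vectors in $\RR_+^N$ defines a martingale. A label $\nu$ at depth $k\ge1$ costs $\|\nu\|_1F_k(\nu/\|\nu\|_1)$, which is $4$-Lipschitz in $\nu$. Round the leaf entries to multiples of $2^{-b}$, keeping total mass one. The cost changes by at most $4TN(N+1)^T2^{-b}$, which is below $1/2$ for some $b=O(T\log N)$. The minimum over rounded labellings is found by a depth-first recursion that tries every root label and every way of dividing a label among the children. It stores one division and a few numbers of polynomial length per level, so it uses polynomial space.
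\end{proof}

\subsection{Two consequences}
Theorem \ref{thm:hard} concerns the frontier. One might still hope that a good portfolio always has a short description, for instance as a trained network, however hard that description is to find.

Let $d=1$ and $K=\RR_+$. A \emph{digital rule of size $s$} consists of an integer $1\le b\le s$ and a Boolean circuit with at most $s$ gates. On $(k/b,(k+1)/b]$ it holds $u_t=\xi_tw_k$, where $w_k\in[0,b]$ is a multiple of $2^{-b}$. The circuit computes $w_k$ from $k$ and the earlier increments of $Z$ on this grid. Each increment is truncated to $[-b,b]$ and rounded down to a multiple of $2^{-b}$.

\begin{corollary}
Suppose that, for some $C$ and some $0<\eps<1/2$, every calendar market with $K=\RR_+$ has a digital rule of size $T^C$ with $\EE\xi_T^2\le V\exp(T^{1-\eps})$. Then $\mathrm{PSPACE}=\Sigma_3^p$.
\end{corollary}
\begin{proof}
For a digital rule, $N\EE\xi_T^2$ is a sum over the scenario and the sequence of rounded increments. Each term is a product of $bT$ factors of the type $\EE(e^{-2w\vartheta-w^2/b}1_{\{\vartheta\in J\}})$. Here $\vartheta$ is Gaussian with variance $1/b$ and mean $0$ or $\pm1/b$, and $J$ is a rounding cell. The logarithms of these factors are polynomially bounded, and the factors can be computed to polynomially many digits in polynomial time. After the terms are scaled and rounded to integers, Theorem \ref{thm:St} gives $\log\EE\xi_T^2$ within $1/2$, using a $\Sigma_2^p$ oracle.

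Take an instance of $\mathrm{GAP}_{\eps/2}$ with $T$ large. If $H\le h$, then every rule has $\log\EE\xi_T^2\ge-h$. If $H\ge h+T^{1-\eps/2}$, then some rule of size $T^C$ has $\log\EE\xi_T^2\le-h-2$. Guessing the rule and estimating its risk recognizes the second case in $\Sigma_3^p$. The claim follows from Theorem \ref{thm:hard}(i), because PSPACE is closed under complement.
\end{proof}

The markets in Theorem \ref{thm:hard} have drifts that change with time. For a constant unknown drift vector, the extension mentioned in \cite{XXZ}, we obtain NP-hardness when the number of stocks grows.

\begin{corollary}
For finitely many constant scenarios and $K=\RR_+^d$, with $d$ part of the input, computing $H$ within $1$ is $\mathrm{NP}$-hard.
\end{corollary}
\begin{proof}
Take a graph on $N$ vertices with edge set $E$ and independence number $\alpha$. Let the scenarios be its vertices, with equal probabilities. For each edge, introduce a stock with drift $1$ at its two endpoints. For each vertex $i$, introduce $N-\deg i$ stocks with drift $1$ at $i$, and $N-1$ stocks with drift $-1$ at $i$. All other drifts are zero, so $\beta^2=2N-1$. The function $f$ is a sum over the stocks, and \eqref{gadget} gives
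\[
f(p)=N-\frac12+\frac12\Big(\sum_ip_i^2+2\sum_{\{i,l\}\in E}p_ip_l\Big).
\]
By the theorem of Motzkin and Straus \cite{MS}, the minimum of the bracket over $\Delta$ is $1/\alpha$. Take $T=N^7$. By Corollary \ref{cor:const}, an estimate of $H$ within $1$ gives $\kappa=N-\frac12+\frac1{2\alpha}$ within $o(N^{-2})$. For large $N$ this determines $\alpha$, which is NP-hard to compute.
\end{proof}

\end{document}
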